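# Does the maximum entropy principle survive its consistency requirements when entropy may be infinite?

Claude

*Autonomous unpublished manuscript*

## Abstract

The principle of maximum relative entropy is often defended as the only rule of inference that meets the consistency axioms of Shore and Johnson. Uffink showed that this defence needs a strong reading of their axiom of system independence, and that the weak reading leads to the Rényi entropies. This paper asks whether the axioms can be met at all on infinite state spaces, when constraints are not first screened for finite entropy. On the strong reading they are contradictory, for countable and continuous systems alike. On the weak reading we determine, for continuous systems, all rules that proceed by maximization and solve every compact convex constraint. No continuity or differentiability is assumed. These rules are the Rényi rules of order strictly between 0 and 1, together with one logarithmic limiting rule. No extension of maximum entropy is among them. If every closed convex constraint must be solved, no maximizing rule remains. Derivations confined to finite state spaces, or to finite entropy, are not affected.

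## 1 Introduction

To justify a rule of inference by a list of requirements, one must show that no other rule meets them and that the rule itself does. In the debate on the maximum relative entropy principle (MREP), nearly all attention has gone to the first task.

Jaynes (1957) expected that inference with any information measure other than Shannon's would in the end produce contradictions. Shore and Johnson (1980, 1981) sought to turn this expectation into a theorem by imposing axioms on the updating procedure itself. Uffink (1995) observed that their proof applies the axiom of system independence whether or not the systems are independent. He argued that this is unreasonable, and that without it one obtains a continuum of rules maximizing the Rényi entropies $\log U_r$, $r>-1$. The MREP is the case $r=0$. A related result is due to Karbelkar (1986).

Later work has largely been a dispute over which member of this continuum to adopt. Caticha and Giffin (2006) and Pressé et al. (2013) argue for $r=0$. Jizba and Korbel (2019, 2026) defend the whole family, while granting the strong axiom for systems whose state space and prior factorize. For finite state spaces, Paris and Vencovská (1990) and Csiszár (1991) gave characterizations that do not presuppose maximization. Trésor, van de Laar and de Vries (2026) derive the Rényi family, and then the MREP, from axioms on an ordering. They pass to general spaces by a limiting construction, which need not compare every pair of densities. As far as I know, all parties regard the MREP as at least one of the consistent rules.

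Now the axioms, in the form Uffink discusses, concern arbitrary closed convex sets of densities. Such a set may consist entirely of densities with infinite relative entropy, and then the MREP selects nothing. Uffink notices the corresponding gap in the discrete case (section 5 of his paper) and sets it aside. One might suppose that a suitable way of breaking ties would close it.

The purpose of this paper is to show that none does, and to find out what the axioms then imply. With strong system independence they contradict each other (Theorems 1 and 2). With weak system independence, the maximizing rules that solve all compact convex constraints on continuous systems form the half-open interval $-1\le r<0$ (Theorem 3). On this domain Jaynes' expectation is reversed: Shannon's measure leads to contradictions, while some of its rivals do not.

Section 2 states the requirements. Sections 3 and 4 treat the strong and the weak reading. Section 5 examines the reply that infinite entropies should be forbidden, and section 6 draws conclusions. Theorem 3 is proved in the appendix.

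## 2 The consistency requirements

A *system* is a state space $S$ with a prior probability measure $P$. It is *countable* if $S$ is finite or countably infinite and every point has positive probability. It is *continuous* if $S$ is a standard Borel space and $P$ has no atoms. The axioms are imposed within one of these two classes.

A posterior $Q$ is identified with its density $f=dQ/dP$, so that the prior has density 1. The relative entropy and the Rényi expressions are

$$H(f)=-\int f\log f\,dP,\qquad U_r(f)=\Big(\int f^{1+r}dP\Big)^{-1/r}.$$

The order of the Rényi entropy is $1+r$.

A *constraint* $I$ is a non-empty convex set of densities, closed in the norm of $L^1(P)$. Compactness also refers to this norm. A rule comes with a class of *admissible* constraints, closed under relabelling of states, which each theorem will specify.

Shore and Johnson, and Uffink, assume that the rule maximizes a functional. We use a weaker assumption.

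**M. Maximization.** For each system there is a function $F$ on its densities, with values in some linearly ordered set, such that the rule selects the unique maximizer of $F$ in each admissible constraint.

Thus $F$ need not be real-valued or regular in any way. Any linear ranking of the densities of infinite entropy is allowed. The other axioms are numbered as by Uffink.

**1. Uniqueness.** Each admissible $I$ receives exactly one posterior $I\circ P\in I$.

**2. Invariance.** If $\Gamma$ is a measurable bijection with measurable inverse (modulo null sets), then $(\Gamma I)\circ(\Gamma P)=\Gamma(I\circ P)$.

**3. Weak system independence.** For the prior $P_1\otimes P_2$, the maximum of $F$ over the products $Q_1\otimes Q_2$ with $Q_i\in I_i$ is attained at $(I_1\circ P_1)\otimes(I_2\circ P_2)$.

**4. Subset independence.** Let $S_1,\dots,S_m$ be a partition of $S$. Let $I$ prescribe the positive probabilities $Q(S_j)$ and require $Q(\cdot|S_j)\in I_j$ for each $j$. Then $I\circ P$, conditioned on $S_j$, equals $I_j\circ P(\cdot|S_j)$.

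**5. No information.** If $P\in I$, then $I\circ P=P$.

Axiom 4 is the version used in Uffink's proof (see his footnote 10). For the disputed reading of axiom 3, let $I_1\wedge I_2$ be the set of *all* joint distributions whose marginals lie in $I_1$ and $I_2$.

**3′. Strong system independence.** $(I_1\wedge I_2)\circ(P_1\otimes P_2)=(I_1\circ P_1)\otimes(I_2\circ P_2)$.

## 3 Strong system independence: two contradictions

Axiom 3′ presupposes a division of a composite system into two parts. A system may be divisible in more than one way, and the resulting prescriptions can conflict.

**Theorem 1** *On countable systems, and likewise on continuous systems, no rule satisfies M, 1, 2, 3′ and 5, provided it admits the following constraints: the trivial one, those which specify a single distribution, and the conjunctions $I_1\wedge I_2$ of two of these.*

*Proof.* Let $T$ be the countable set of finite binary trees. A tree is either a leaf $\bullet$ or an ordered pair $\langle s,t\rangle$ of trees, so that $T=\{\bullet\}\sqcup(T\times T)$. For a tree with $n$ branchings put $G_\theta(t)=\theta^n(1-\theta)^{n+1}$. By induction on $n$, this is the unique solution of

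$$G_\theta=(1-\theta)\,\delta_\bullet+\theta\,G_\theta\otimes G_\theta. \tag{1}$$

Its total mass is the extinction probability of the binary branching process. This is the least non-negative root of $z=1-\theta+\theta z^2$ (Harris, 1963), namely $\min(1,(1-\theta)/\theta)$. So $G_\theta$ is a probability distribution exactly when $\theta\le\frac12$.

Add an extra state to obtain $S=\{*\}\sqcup T$, and let

$$P=\tfrac23\delta_*+\tfrac13G_{1/5},\qquad Q=\tfrac12\delta_*+\tfrac12G_{1/2}.$$

Define a bijection $\Gamma:S\times S\to\{0,1,2\}\times T$ by

$$(*,*)\mapsto(0,\bullet),\quad (s,t)\mapsto(0,\langle s,t\rangle),\quad (t,*)\mapsto(1,t),\quad (*,t)\mapsto(2,t),$$

where $s,t\in T$. From (1),

$$\Gamma(P\otimes P)=(\tfrac59,\tfrac29,\tfrac29)\otimes G_{1/5},\qquad \Gamma(Q\otimes Q)=(\tfrac12,\tfrac14,\tfrac14)\otimes G_{1/2}. \tag{2}$$

The prior therefore factorizes in both descriptions. Define $R$ by $\Gamma R=(\frac59,\frac29,\frac29)\otimes G_{1/2}$. Writing $G$ for $G_{1/2}$, we have

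$$R=\tfrac5{18}\,\delta_*\otimes\delta_*+\tfrac5{18}\,G\otimes G+\tfrac4{18}\,G\otimes\delta_*+\tfrac4{18}\,\delta_*\otimes G .$$

Thus $R\neq Q\otimes Q$, although both marginals of $R$ equal $Q$.

Suppose we learn that each copy of $S$ has distribution $Q$. Axiom 3′ selects $Q\otimes Q$. Since $R$ also meets this constraint, $F(Q\otimes Q)>F(R)$.

Suppose instead we learn that, in the second description, the tree has distribution $G$, and we learn nothing about the label. Axioms 2, 3′ and 5 select $R$. By (2), $Q\otimes Q$ also meets this constraint, so $F(R)>F(Q\otimes Q)$. This is a contradiction.

For continuous systems, multiply each of $S$, $\{0,1,2\}$ and $T$ by a uniformly distributed unit interval, and let $\Gamma$ leave the two new coordinates unchanged. QED.

Surprising bijections built from $T\cong 1+T^2$ are familiar from Blass (1995). What matters here is that $\Gamma$ respects both product priors.

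The argument also applies to the absolute principle, in which no prior occurs. Replace the second constraint by the set of all $w\otimes G$, with $w$ a distribution on $\{0,1,2\}$. Permutation invariance selects $w=(\frac13,\frac13,\frac13)$. On $S\times S$ this is again a correlated distribution with both marginals $Q$, and the same conflict follows.

One might blame assumption M. But if subset independence is retained, dropping M does not help.

**Theorem 2** *On countable systems, and likewise on continuous systems, no rule admitting all closed convex constraints satisfies 1, 2, 3′ and 4.*

*Proof.* Take the prior $G_{1/5}$ on $T$. Address the vertices of a tree by binary words $v$, the root being the empty word. Let $I$ be defined by the linear conditions

$$Q(\text{the tree contains } v)=(2/3)^{|v|}\quad\text{for all } v .$$

This set is closed and convex. It is not empty, for one may give the complete tree of height $n$ the probability $\frac13(\frac23)^n$.

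A distribution $Q$ belongs to $I$ exactly when $Q(\bullet)=\frac13$ and its conditional distribution on $T\times T$ belongs to $I\wedge I$. The conditional prior on $T\times T$ is $G_{1/5}\otimes G_{1/5}$. By axioms 4, 2 and 3′, the posterior $Q=I\circ G_{1/5}$ therefore obeys

$$Q=\tfrac13\delta_\bullet+\tfrac23\,Q\otimes Q .$$

Hence $Q=G_{2/3}$, whose total mass is $\frac12$.

In the continuous case use $T\times[0,1]$, impose the constraint on the marginal on $T$, and identify $[0,1]$ with $[0,1]^2$ by a measure isomorphism. The marginal of the posterior obeys the same impossible equation. QED.

## 4 Weak system independence: the rules that remain

We turn to the axioms Uffink found reasonable. The rule is now required to solve only compact constraints. These include all constraints on a finite number of cells, represented by step densities, and they leave a maximizing sequence no room to escape.

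For $-1\le r<0$, let $\mathcal R_r$ be the rule which selects the $f\in I$ such that every $g\in I$ satisfies

$$g=0\ \text{ a.e. on }\{f=0\},\qquad \int_{f>0}f^{r}(g-f)\,dP\le0. \tag{3}$$

The appendix shows that a compact constraint contains exactly one such $f$. For $-1<r<0$, this is the rule to maximize $U_r$. For $r=-1$, it maximizes $\int\log f\,dP$ whenever this is finite somewhere in $I$. Condition (3) then takes the form of the numeraire property, used to define the reverse information projection without finiteness assumptions (Larsson, Ramdas and Ruf, 2025; see also Lardy, Grünwald and Harremoës, 2024). This rule should not be confused with maximizing Uffink's $U_{-1}$, the measure of the support.

**Theorem 3** *A rule for continuous systems, whose admissible constraints are all the compact convex ones, satisfies M and axioms 1–5 if and only if it equals $\mathcal R_r$ for some $r$ with $-1\le r<0$.*

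That scale invariance leads to power functions is known under regularity assumptions (Csiszár, 1991; Uffink, 1995). Here the demand that a solution exist replaces those assumptions, restricts the power, and determines the rule on unbounded densities as well. The mechanism resembles the St Petersburg argument for bounded utility (Menger, 1934; Arrow, 1971). If ever smaller regions can offer ever larger gains, there is a compact constraint without a best element.

The exclusion of $r=0$ reaches down to elementary problems. On three distinct points, $x^r$ is not an affine function of $\log x$. So a rule covered by Theorem 3 already disagrees with the MREP on some constraints involving only three cells.

The surviving rules have a weakness of their own, related to the known non-attainment for Burg's entropy (Borwein and Lewis, 1993).

**Corollary** *No rule for continuous systems admitting all closed convex constraints satisfies M and axioms 1–5.*

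*Proof.* On compact constraints the rule equals some $\mathcal R_r$. By M, a density $f$ selected from any $I$ is also selected from each segment $[f,g]\subset I$. Hence it obeys (3).

Take the uniform prior on $[0,1]$, put $a(x)=x^{-r/2}$, and let $I=\{f:\int af\,dx=\frac14\}$. This set contains a strictly positive density, so the selected $f$ is positive almost everywhere. Apply (3) to $f\pm\varepsilon h$, where $h$ is bounded, is supported on $\{1/n<f<n\}$, and is orthogonal to $1$ and $a$. Letting $n\to\infty$ gives $f^r=\lambda+\mu a$ for constants $\lambda,\mu$. Positivity near $x=0$ gives $\lambda\ge0$.

It follows that $(f\sqrt x)^r=\lambda/a+\mu$ is non-increasing. So $f$ is a non-decreasing multiple of the density $1/(2\sqrt x)$. Since $a$ is increasing,

$$\int af\,dx\ \ge\ \int\frac{a\,dx}{2\sqrt x}=\frac1{1-r}\ \ge\ \frac12 ,$$

contrary to the constraint. QED.

Uffink's continuum must therefore be read as a family of partially defined rules, as his remarks on existence and on singular densities already suggest. Theorem 3 says which of them can be completed on the compact constraints.

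## 5 The proviso of finite entropy

The natural reply is to admit only those constraints that contain a density of finite relative entropy. On every such closed convex set $H$ has a unique maximum (Csiszár, 1975, Theorem 2.1), and the MREP satisfies all the axioms, including 3′. This proviso is customary in technical work. Nothing above refutes a derivation made under it, by Shore and Johnson or anyone else. In Theorem 1, for instance, $\log(G_{1/2}/G_{1/5})$ grows linearly with the size of the tree, and the expected size under $G_{1/2}$ is infinite.

The proviso, however, is phrased in terms of the very quantity whose special status was to be explained. Could one instead exclude only some particularly wild densities? The next result shows that every density of infinite entropy causes trouble.

**Proposition** *Let $f$ be a density on a continuous system with $H(f)=-\infty$. There is a compact convex set $I$ of densities, all lying between $f/2$ and $3f/2$, with the following property. No rule that obeys M, 1 and 4, and agrees with the MREP on segments of bounded densities, can admit $I$ and the segments in $I$.*

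*Proof.* Choose $c\ge1$ so that $E=\{0<f\le c\}$ carries more than half the mass of $f$. Choose $c=c_1<c_2<\dots$ so that the sets $B_n=\{c_n<f\le c_{n+1}\}$ satisfy $\int_{B_n}f\log f\,dP\ge n$. Take disjoint sets $E_n\subset E$ with $\int_{E_n}f\,dP=\int_{B_n}f\,dP$. The set

$$W=\Big\{w\in[0,1]^{\mathbb N}:\ \sum_n w_n\le1\Big\} \tag{4}$$

is convex and compact in the product topology. Let $I$ be its image under the continuous affine map

$$w\mapsto f\cdot\Big(1+\tfrac12\sum_n w_n(1_{E_n}-1_{B_n})\Big).$$

The contribution of $E_n\cup B_n$ to the entropy depends only on $w_n$. Its derivative is bounded for each fixed $n$, and is at least $(n-\log 3c)/2$.

If $w=0$, raising $w_n$ for a large $n$ increases that contribution. If $w_k>0$, moving this weight to a sufficiently large index $n$ increases the sum of the two contributions concerned. In either case the density changes only on a set where it is bounded, and the probability of that set is unchanged.

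If $w$ were selected, then by M it would also be selected from the segment joining it to the modified point. By axiom 4, its conditional density on that set would be selected from a segment of bounded densities containing one of higher entropy. This contradicts agreement with the MREP. QED.

## 6 Conclusions

We have asked whether the consistency requirements can be met when infinite entropies are not excluded in advance. With strong system independence they cannot. This strengthens Uffink's objection to that axiom, and it does so for systems whose state spaces and priors factorize perfectly.

With weak system independence, for maximizing rules on continuous systems, the answer depends on the admissible constraints. For all closed convex constraints there is no rule. For all compact convex constraints there are exactly the rules $\mathcal R_r$ with $-1\le r<0$.

I do not conclude that these rules should replace the MREP in practice. They can fail on a single bounded linear constraint which the MREP solves without difficulty. The conclusion is that the choice of admissible constraints is a substantial premise of any argument from consistency. One natural choice makes room for maximum entropy, while another rules it out.

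## 7 Appendix

We prove Theorem 3, beginning with the 'if' part.

Let $-1<r<0$. Then $U_r$ is an increasing function of $Z(f)=\int f^{1+r}dP$. This functional is strictly concave and satisfies $|Z(f)-Z(g)|\le\|f-g\|_1^{1+r}$. It therefore has a unique maximum on each compact convex $I$. By monotone convergence, the right derivative of $Z(f+t(g-f))$ at $t=0$ is non-positive exactly when (3) holds. This proves M and axiom 1.

For $r=-1$ we pass to the limit in the first-order conditions, as Larsson, Ramdas and Ruf (2025) do. Let $r_n\downarrow-1$ and let $f_n$ be the corresponding maximizers. We may assume $f_n\to f\in I$ in $L^1$ and almost everywhere. By (3), all $f_n$ have the same support $E$, outside which every $g\in I$ vanishes, and

$$\int_E g f_n^{r_n}dP\le\int f_n^{1+r_n}dP\le P(E)^{-r_n}.$$

Fatou's lemma gives $\int_E (g/f)\,dP\le P(E)$. Taking $g=f_1$ shows that $f>0$ almost everywhere on $E$. Thus $f$ obeys (3).

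Write $f\to g$ if the pair obeys (3) with $r=-1$. In a cycle $f_1\to\dots\to f_m\to f_{m+1}=f_1$, all densities have the same support $E$. The sum $\sum_i f_{i+1}/f_i$ has integral at most $mP(E)$ over $E$. By the inequality of the arithmetic and geometric means it is at least $m$ pointwise, with equality only where all ratios equal 1. Hence the cycle is constant. This proves uniqueness. It also shows that the transitive closure of $\to$ is a partial order. Any linear extension of it (Szpilrajn, 1930) supplies the ranking required by M.

For all $-1\le r<0$, axioms 2 and 5 are immediate from (3). Axiom 4 holds because (3) is unaffected by normalization and can be summed over the sets of a partition. For axiom 3, write the inequality in (3) as $\int_{f>0} f^rg\,dP\le\int f^{1+r}dP$ and multiply the inequalities for the two systems.

The 'only if' part takes five steps.

*Step 1. Comparisons.* A *block* is a standard Borel space with a finite, non-zero, non-atomic measure, always written $P$. The functions being compared are non-negative and integrable. We write $f\oplus h$ for the function on the disjoint union of two blocks, and $m\cdot f$ for the union of $m$ copies of $f$. We write $f\otimes1$ for $f$ regarded as a function on the product of its block with $[0,1]$.

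Let $f$ and $g$ live on the same block and have the same positive integral. Write $f\succeq g$ if, after normalization, the rule selects $f$ from the segment $[f,g]$. By M, the element selected from a compact convex set is $\succeq$ every member of that set, and every closed $\succeq$-chain is constant.

The relation is preserved by rescaling the measure or both functions, by isomorphisms (axiom 2), and by $f\mapsto f\otimes1$ (axiom 3). Moreover, $f\succeq g$ and $f'\succeq g'$ imply $f\oplus f'\succeq g\oplus g'$. To see this, apply axiom 4 to $[f,g]\oplus[f',g']$.

We use three kinds of comparison.

(a) If $\bar f$ arises from a strictly positive $f$ by averaging over the cells of a finite partition, then $\bar f\succeq f$. This follows from axioms 5 and 4.

(b) If $\bar h(x)=\int_0^1h(x,y)\,dy$, then $\bar h\otimes1\succeq h$. Indeed, regard $[0,1]$ as a circle. The rotations of $h$ form a compact set in $L^1$, so their closed convex hull is compact. By axiom 2 the element selected from this hull is invariant under rotation. Every element of the hull has average $\bar h$, so the selected one is $\bar h\otimes1$.

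(c) If $k=(f+g)/2$, then $k\oplus k\succeq f\oplus g$. For the interchange of the two blocks preserves the segment from $f\oplus g$ to $g\oplus f$ and fixes only its midpoint.

Now write $f\trianglerighteq g$ if, for some function $h$ with positive integral on another block, a finite $\succeq$-chain leads from $(f\otimes1)\oplus h$ to $(g\otimes1)\oplus h$. This relation contains $\succeq$. It is transitive and preserved by direct sums, since auxiliary functions can be combined. It is antisymmetric, since closed chains are constant. It inherits the invariances of $\succeq$, and $f\trianglerighteq g$ is equivalent to $f\otimes1\trianglerighteq g\otimes1$. Finally it allows *cancellation*: if $f\oplus k\trianglerighteq g\oplus k$, then $f\trianglerighteq g$, because $k\otimes 1$ can be absorbed into $h$.

*Step 2. An ordered vector space.* By a *step function* we mean a function with finitely many values, all positive. Let $[f]$ be the image of $P$ under $f$. Let $V$ be the vector space of finitely supported signed measures on $(0,\infty)$ with zero mass and zero first moment. The set

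$$C=\{[f]-[g]:\ f\trianglerighteq g,\ f\ne g,\ f\text{ and } g\text{ step functions}\}\subset V$$

is closed under addition and under multiplication by positive numbers.

It does not contain 0. Suppose $[f]=[g]$. Then the numbers $P(f=a,\,g=b)$ form a circulation on the finite set of values, which decomposes into finitely many weighted cycles. For a cycle $a_1,\dots,a_k$, choose sets $E_i\subset\{f=a_i,\,g=a_{i+1}\}$ whose measure is the weight of the cycle. Do this so that the sets for all cycles partition the block. Permuting each family cyclically gives a measure-preserving map $\Gamma$ of finite order with $g=f\circ\Gamma$. If $f\trianglerighteq g$, then

$$f\trianglerighteq f\circ\Gamma\trianglerighteq f\circ\Gamma^2\trianglerighteq\dots\trianglerighteq f,$$

so $f=g$.

By Zorn's lemma, $C$ lies in a maximal convex cone not containing 0. Such a cone contains $v$ or $-v$ for every $v\ne0$, since otherwise $v$ could be adjoined. It makes $V$ a totally ordered vector space in which, for step functions, $f\trianglerighteq g$ implies $[f]-[g]\ge0$. By (b), the map $f\mapsto[f]$ is concave along segments of step functions with a common integral.

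*Step 3. Gains are bounded.* Define the *size* of $f$ as $|f|=\int(1+f)\,dP$. Call two step functions on the same block a *moderate pair* if they have equal integrals and $f/2\le g\le2f$. We claim that there is an $e\in V$ such that

$$[g]-[f]\le|f|\,e\quad\text{for all moderate pairs.} \tag{5}$$

Suppose not. By rescaling the measure, we can then find moderate pairs of any prescribed size whose difference exceeds any prescribed element of $V$. Choose pairs $(f_n,g_n)$ of size $2^{-n}$ successively, so that

$$v_n:=[g_n]-[f_n]>n(b_1+\dots+b_{n-1}).$$

Here $b_n$ is defined as follows. For $0\le t\le3$ put

$$u_n(t)=f_n+\tfrac12(t-1)(g_n-f_n).$$

These are step functions, with $u_n(1)=f_n$ and $u_n(3)=g_n$. Let $\bar u_n$ be the constant function with the same integral, and set $b_n=[\bar u_n]-[u_n(0)]\ge0$. By (a) and by concavity,

$$[u_n(t)]-[u_n(0)]\le b_n,\qquad [u_n(t')]-[u_n(t)]\ge\tfrac12(t'-t)v_n\quad(0\le t\le t'\le1). \tag{6}$$

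The functions $\bigoplus_nu_n(w_n)$, with $w$ in the set $W$ of (4), form a compact convex set on a single block. Let $w$ be selected. If $w'\in W$ differs from $w$ in finitely many places, cancellation gives

$$\sum_n\big([u_n(w'_n)]-[u_n(w_n)]\big)\le0 .$$

If $w=0$, the choice $w'=(1,0,\dots)$ contradicts (6). If $w_k=s>0$, move this weight to an index $n>\max(k,2/s)$. By (6) the sum is then at least $sv_n/2-b_k>0$, again a contradiction. This proves (5). By (a), $e>0$.

The differences of moderate pairs span $V$. Indeed, enlarge the support of a given $v$ to a grid $x_1<\dots<x_m$ with $x_{i+2}\le2x_i$. The elements of $V$ on this grid have a basis of $m-2$ measures of the form $\delta_{x_{i+1}}-t_i\delta_{x_i}-(1-t_i)\delta_{x_{i+2}}$, with $0<t_i<1$. Each comes from a moderate pair.

Moderateness is symmetric, so every $v\in V$ lies between two real multiples of $e$. Since the order is total,

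$$L(v)=\sup\{t:te\le v\}=\inf\{t:v\le te\}$$

defines a monotone linear functional with $L(e)=1$. Extend $L$ linearly to all finitely supported signed measures, and put $\phi(x)=L(\delta_x)$ and $\Phi(f)=\int\phi(f)\,dP$. The function $\phi$ is concave by (a), hence continuous on $(0,\infty)$. It is not affine, because $L(e)\neq0$. We have obtained

$$f\trianglerighteq g\ \Longrightarrow\ \Phi(f)\ge\Phi(g)\quad\text{for step functions,} \tag{7}$$

$$\Phi(g)-\Phi(f)\le|f|\quad\text{for moderate pairs.} \tag{8}$$

*Step 4. The form of $\phi$.* Fix $c>0$. Since $\trianglerighteq$ is invariant under rescaling, $\chi(x)=\phi(cx)$ also satisfies (7). Let $X$ be the set where both functions are differentiable; its complement is countable.

Let $\sigma$ be a finitely supported signed measure on $X$ with zero mass. For each $x$ in its support take a cell of measure 1, on which $f=x$ and $d=\sigma(\{x\})$. Suppose $\int\phi'd\sigma$ and $\int\chi'd\sigma$ had strictly opposite signs. On a short segment $f+td$, one of $\int\phi(f+td)\,dP$ and $\int\chi(f+td)\,dP$ would then be strictly increasing and the other strictly decreasing. But the selected point must maximize both.

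These two non-zero linear functionals of $\sigma$ are therefore positive multiples of each other. Thus $\chi'=a\phi'+b$ on $X$, with $a>0$.

Consequently the non-zero positive measure $\kappa=-\phi''$ satisfies $\kappa(cB)=m(c)\kappa(B)$ for all Borel sets $B$. The positive function $m$ is multiplicative. It is continuous, as one sees by integrating a continuous test function of compact support. So $m(c)=c^r$ for some real $r$. The measure $x^{-r}\kappa(dx)$ is then invariant under dilations, and hence proportional to $dx/x$. Therefore

$$\phi''(x)=-Kx^{r-1},\qquad K>0 .$$

Suppose $r\ge0$. On cells of measures $1/x$ and $1$, take $f=(x,1)$ and $g=(x/2,3/2)$. For $x\ge1$ this is a moderate pair of size at most 4. By concavity,

$$\Phi(g)-\Phi(f)\ge\tfrac12\big(\phi'(3/2)-\phi'(x/2)\big)\to\infty\quad(x\to\infty).$$

Suppose $r<-1$. On two cells of measure 1, take $f=(x,1)$ and $g=(2x,1-x)$, with $x\le\frac12$. This pair is also moderate and of size at most 4, and

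$$\Phi(g)-\Phi(f)\ge x\big(\phi'(2x)-\phi'(1-x)\big)\to\infty\quad(x\to0).$$

Both cases contradict (8). Hence $-1\le r<0$. We no longer need (8), so we may rescale $\phi$ and add a linear term to obtain $\phi'(x)=x^r$.

*Step 5. Arbitrary densities.* Call a function *tame* if it is bounded and bounded away from zero. Relation (7) extends to tame functions. For let $f\trianglerighteq g$ be tame, and let $\varepsilon$ be small. Average $f$ over finitely many cells on which it varies by at most $\varepsilon$, obtaining $f^+$. Use the extra coordinate in (b) to round $g$ up or down to a multiple of $\varepsilon$, obtaining a step function $g^-$ with average $g$. Then

$$f^+\otimes1\trianglerighteq f\otimes1\trianglerighteq g\otimes1\trianglerighteq g^- .$$

Apply (7) to the two ends and let $\varepsilon\to0$.

It remains to show that $f\succeq g$ implies (3) for arbitrary densities. The element selected from any compact $I$ will then obey (3), and so coincide with that selected by $\mathcal R_r$.

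Suppose $f\succeq g$ but (3) fails. Put $d=g-f$ and $f_t=f+td$. For $0<s<t\le1$, let $h(x,y)$ equal $f_t(x)$ for $y\le s/t$ and $f(x)$ otherwise. Then $f_s\otimes1\succeq h$ by (b), and $h\succeq f_t\otimes1$ because $f\succeq f_t$. Hence $f_s\trianglerighteq f_t$. By cancellation this remains true on the set $\{d\ne0\}$, which we now take as our block $S$.

For $0<t<1$ we have $0<|d|\le f+g\le f_t/\min(t,1-t)$ on $S$. Since $0\le1+r<1$, the function $f_t^rd$ is integrable. It increases pointwise as $t$ decreases. Because (3) fails, monotone convergence yields a $\tau\in(0,1)$ with $\int f_\tau^rd\,dP>0$.

Put $u(t)=f_{\tau(1-t/2)}$ for $0\le t\le1$. Then

$$u(b)\trianglerighteq u(a)\quad(a<b),\qquad \frac{\partial}{\partial t}\phi(u(t))\le-\frac\tau2f_\tau^r\,d . \tag{9}$$

The absolute value of this derivative is bounded by an integrable function $\rho$, a constant multiple of $(f+g)^{1+r}$.

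Choose sets $A_1\supset A_2\supset\dots$ of positive measure, and a number $\gamma>0$, such that for every $n$ the function $f+g$ is tame outside $A_n$ and

$$\int_{A_n}d\,dP=0,\qquad\int_{A_n}(1+f+g)\,dP\le2^{-n},\qquad\frac\tau2\int_{S\setminus A_n}f_\tau^rd\,dP\ge\gamma . \tag{10}$$

To construct them, identify each of $\{d>0\}$ and $\{d<0\}$ with an interval along which the integer part of $\max(f+g,1/(f+g))$ is non-increasing. Take unions of two sufficiently short initial segments carrying equal integrals of $|d|$.

Write $u_B(t)$ for the restriction of $u(t)$ to $B$. Let $a<b$, and let $k,k'$ be tame functions on a common block. We claim that

$$k\oplus m\cdot u_{A_n}(a)\trianglerighteq k'\oplus m\cdot u_{A_n}(b)\ \Longrightarrow\ \Phi(k)-\Phi(k')\ge m\gamma(b-a). \tag{11}$$

The functions $k,k'$ may also be absent, in which case the difference is read as zero. To prove (11), add $m\cdot u_{S\setminus A_n}(b)$ to both sides. The right side becomes $k'\oplus m\cdot u(b)$, which is $\trianglerighteq k'\oplus m\cdot u(a)$ by (9). Cancelling $m\cdot u_{A_n}(a)$ leaves

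$$k\oplus m\cdot u_{S\setminus A_n}(b)\trianglerighteq k'\oplus m\cdot u_{S\setminus A_n}(a).$$

Both sides are tame, so (11) follows from (7), (9) and (10).

Now consider the functions $\bigoplus_n n\cdot u_{A_n}(w_n)$, with $w\in W$. By (10) they form a compact convex set on a single block and have a common integral. Let $w$ be selected. If $w=0$, then $u_{A_1}(0)\trianglerighteq u_{A_1}(1)$, and (11) gives $0\ge\gamma$. So $w_j>0$ for some $j$.

For all large $n$ we have $w_n\le w_j/2$. Replace both $w_j$ and $w_n$ by their mean $c$. After cancellation,

$$j\cdot u_{A_j}(w_j)\oplus n\cdot u_{A_n}(w_n)\ \trianglerighteq\ j\cdot u_{A_j}(c)\oplus n\cdot u_{A_n}(c).$$

Each of the $j$ copies of $A_j$ contains a copy of $A_n$. Pair these with $j$ of the $n$ separate copies. On each pair, (c) gives

$$u_{A_n}(c)\oplus u_{A_n}(c)\succeq u_{A_n}(w_j)\oplus u_{A_n}(w_n).$$

Apply this to the right side and cancel the pairs. We obtain

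$$j\cdot u_{A_j\setminus A_n}(w_j)\oplus(n-j)\cdot u_{A_n}(w_n)\ \trianglerighteq\ j\cdot u_{A_j\setminus A_n}(c)\oplus(n-j)\cdot u_{A_n}(c).$$

By (11),

$$j\int\rho\,dP\ \ge\ (n-j)\,\gamma\,(c-w_n)\ \ge\ (n-j)\,\gamma\,w_j/4 .$$

The left side is independent of $n$, while the right side tends to infinity. This contradiction establishes (3). QED.
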